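# Acceptance Tail Method for the Poisson Distribution: How Much Can the Choice of Table Size Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete acceptance tail method covers the head of a distribution by at most $n$ units of length $1/n$ and passes the remaining probability to a separate tail generator. Let $\delta_n$ be the smallest tail probability attainable with table size $n$. For the Poisson distribution with mean $\lambda$ we prove that
$$\liminf_{n\to\infty}n\delta_n=\lambda\qquad\text{for Lebesgue-almost every }\lambda>0 .$$
For every $\lambda$, the sizes in a set of density one have $n\delta_n\ge(\frac12-o(1))\ln n/\ln\ln n$, while an explicit recursion gives infinitely many sizes with $n\delta_n\le\lambda\ln\ln n+O(1)$. When $1/\lambda$ is an integer the lower limit is zero.

## INTRODUCTION

Shmerling's acceptance tail (AT) method [1] replaces the rejection loop by one call to a tail generator. In this respect it belongs to the acceptance-complement family [2,3]. The concluding remarks of [1] observe that larger tables give smaller tails, and recommend a power of two as the table size. In the discrete version, however, the numbers $np_k$ must be rounded up, so the tail depends on the arithmetic of $n$. We ask how much can be gained by choosing $n$ well.

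Böcherer and Geiger [4] and Saad et al. [5] find best rational approximations of a distribution at a prescribed precision. For the Poisson law the bounds of [4] give a total variation error $O(\ln n/(n\ln\ln n))$. Janson [6] studies rounding errors for a fixed number of random probabilities. An AT table gives an approximation with denominator $n$ and total variation error at most $\delta_n$. Our result therefore lowers that error to $(\lambda+o(1))/n$ for infinitely many $n$ and almost every $\lambda$.

The problem is one-sided simultaneous Diophantine approximation on a curve. The number of coordinates grows with $n$, so the usual metric theory in fixed dimension [7] does not settle it.

Section 2 describes the method. Section 3 proves the main theorem. Its lower bound adapts the Erdős–Kahane counting argument (see [8]). Its upper bound is a second moment argument, in which double zeros of power series obstruct transversality, as they do in [9]. The last part of Section 3 contains the results valid for every mean.

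## DESCRIPTION OF THE DISCRETE AT METHOD

Let $(p_k)_{k\ge0}$ be the target distribution. For a finite head $H$ put $\delta(H)=\sum_{k\notin H}p_k$. A value $k\in H$ requires $\lceil np_k\rceil$ units, and the last of them overshoots by the fraction
$$\rho_k=\rho_k(n)=\lceil np_k\rceil-np_k=\{-np_k\}.$$
Call $H$ *admissible* if $\sum_{k\in H}\lceil np_k\rceil\le n$. The generator is then as follows.

1. Draw one of $n$ labels uniformly. If it carries no unit, go to step 4.
2. If it carries a unit of $k$ other than the last one, return $k$.
3. If it carries the last unit of $k$, return $k$ with probability $1-\rho_k$.
4. Return a value drawn from the distribution conditioned on $k\notin H$.

Step 4 is reached with probability $\delta(H)$. Let $\delta_n$ be the minimum of $\delta(H)$ over admissible heads.

The integer $\sum_H\lceil np_k\rceil$ equals $n-n\delta(H)+\sum_H\rho_k$. Hence
$$H\text{ is admissible}\iff\sum_H\rho_k\le n\delta(H)\iff\sum_H\rho_k<n\delta(H)+1. \tag{1}$$
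If $n\delta_n\le D$, an optimal head contains every $k$ with $np_k>D$. Therefore
$$n\delta_n\le D\quad\Longrightarrow\quad\sum_{k:\,np_k>D}\rho_k\le D. \tag{2}$$

## THE POISSON VERSION OF THE AT METHOD

From now on $p_k=p_k(\lambda)=e^{-\lambda}\lambda^k/k!$.

**Theorem 1.** For Lebesgue-almost every $\lambda>0$, $\ \liminf_{n\to\infty}n\delta_n=\lambda$.

The constant has a heuristic explanation. About $K!/\lambda^K$ table sizes have a head of length $K$, and the simplex $\sum\rho_k\le D$ has volume about $D^K/K!$. The product changes from small to large at $D=\lambda$.

### Proof of the lower bound

Fix $0<\alpha<\beta$ and $0<D<\alpha^2/\beta$. Let $\lambda\in[\alpha,\beta]$, and let $n$ be large with $n\delta_n\le D$. Put $A_k=np_k$ and $a_k=\lceil A_k\rceil$, and let $K$ be the last index with $A_K>D$. Then $n\ge DK!/\beta^K$, and (2) gives $\sum_{k\le K}\rho_k\le D$. We count the possible sequences $(a_0,\dots,a_K)$.

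Let $u=K^{-3/2}$. The vector $(\lfloor\rho_k/u\rfloor)_{k\le K}$ takes at most
$$\frac{(D/u+K+1)^{K+1}}{(K+1)!}=\frac{(D/u)^K}{K!}\,e^{o(K)}$$
values. Fix one of them. Since $A_{K+1}\le D$, the pair $(a_K,a_{K-1})$ has $O(K^3)$ values.

Given $a_k$ and $a_{k+1}$, the numbers $A_k,A_{k+1}$ are known to within $u$. Moreover
$$A_{k-1}=\frac{k}{k+1}\,\frac{A_k^2}{A_{k+1}},\qquad \frac{A_k}{A_{k+1}}\le r_k:=\frac{k+1}{\alpha}.$$
So $a_{k-1}$ lies in an interval of length $u(1+r_k)^2$. The number of sequences for the fixed vector is at most
$$O(K^3)\prod_{k<K}\bigl(1+u(1+r_k)^2\bigr)=u^KK!^2\alpha^{-2K}e^{o(K)}.$$

Each sequence determines $\lambda=A_1/A_0$ to within $O(\beta^K/K!)$. The means that occur for a given $K$ thus have measure at most $(D\beta/\alpha^2)^Ke^{o(K)}$, which is summable. Apply the Borel–Cantelli lemma for all rational $\alpha,\beta,D$. It gives $\liminf n\delta_n\ge\lambda$ almost everywhere. Q.E.D.

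### An exceptional set of means

Put $\varepsilon=10^{-4}$. Let $\mathcal C_B$ be the set of nonzero integer sequences $c=(c_k)_{k\ge0}$ with $|c_k|\le B(k+1)^{1+\varepsilon}$. Let $i=i(c)$ be the first index with $c_i\ne0$, and put $Q_c(\lambda)=\sum c_kp_k(\lambda)$. Since $\lambda p_k'=(k-\lambda)p_k$,
$$\lambda Q_c'-(i+1-\lambda)Q_c=\sum_k(k-i-1)c_kp_k=-p_i\bigl(c_i+O((i+1)^{\varepsilon-1})\bigr), \tag{3}$$
uniformly on compact subsets of $(0,\infty)$.

**Lemma 1.** The set $E_B$ of all $\lambda>0$ such that $Q_c(\lambda)=Q_c'(\lambda)=0$ for some $c\in\mathcal C_B$ is closed in $(0,\infty)$ and has measure zero.

**Proof.** By (3), a common zero in a given compact set forces $i(c)$ to be bounded. The sequences with bounded $i(c)$ form a compact set in the product topology, on which $Q_c$ and $Q_c'$ depend continuously on $(c,\lambda)$. Hence $E_B$ is closed.

Put $F_c(\lambda)=e^\lambda Q_c(\lambda)=\sum c_k\lambda^k/k!$. Differentiating $F_c$ shifts $c$, so at the price of enlarging $B$ we may consider zeros of order exactly two. By a countable decomposition, we may also fix a compact interval $I\subset(0,\infty)$ and $\kappa>0$. We consider only those $c$ for which $|F_c''|\ge\kappa$ on $I$ and $F_c$ has a double zero $\lambda_c\in I$.

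Suppose that two such sequences $c,c'$ agree at all indices below $j\ge1$. Put $G=F_{c'}-F_c$. Then
$$\kappa|\lambda_{c'}-\lambda_c|\le|F_c'(\lambda_{c'})|=|G'(\lambda_{c'})|\le C^j/j!.$$
Consequently $|G(\lambda_{c'})|=|F_c(\lambda_{c'})|\le C^j/j!^2$, with a larger $C$. But $G(\lambda)=(c_j'-c_j+O(j^\varepsilon))\lambda^j/j!$, so $c_j'-c_j=O(j^\varepsilon)$.

There are thus at most $C^jj!^{\varepsilon}$ initial segments of length $j$. Each confines $\lambda_c$ to an interval of length $C^j/j!$. The total length tends to zero. Q.E.D.

### Weights for the upper bound

Fix $\mu>0$ and $0<\eta<1/20$, and put $w=(1+9\eta)\mu$. We shall prove that
$$\liminf n\delta_n\le(1+10\eta)\mu\qquad\text{for almost every }\lambda\in(0,\mu). \tag{4}$$
Taking rational $\mu$ and $\eta$ then completes Theorem 1.

Choose $\gamma>0$ and a smooth probability density $g$, with mean one and compact support in $(0,\infty)$, such that $g^{1+\gamma}$ is smooth and
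$$R:=\Bigl(\int g^{1+\gamma}\Bigr)^{1/\gamma}\le\frac{1+\eta}{e}.$$
This is possible because $e^{-x}$ gives $R=(1+\gamma)^{-1/\gamma}\to1/e$ as $\gamma\to0$. Take $1/\gamma$ to be a large integer, multiply $e^{-x}$ by the power $1/\gamma$ of a smooth cutoff, and normalize and rescale.

Let $K$ be large, and put
$$m=\lfloor K^{0.99}\rfloor,\qquad j_0=\lceil K^{0.98}\rceil,\qquad L=\lceil K^{50\varepsilon}\rceil,\qquad\tau=K^{-3m/2},$$
$$\sigma_k=\frac{(1+\eta)\mu}{K}+\eta_1k^{-1-\varepsilon/2}+K^{\varepsilon-1}\mathbf 1_{k>K-3m}\qquad(1\le k\le K).$$
The constant $\eta_1>0$ is so small that, for large $K$, $\sum\sigma_k\le(1+2\eta)\mu$ and $\sigma_k\operatorname{supp}g\subset(0,1)$.

Let $\phi$ be one of the three probability densities $g$, $xg(x)$, $R^{-\gamma}g^{1+\gamma}$. Put $\phi_k(x)=\sigma_k^{-1}\phi(\{x\}/\sigma_k)$. This periodic function has mean one, and its Fourier coefficients are $\hat\phi(\sigma_kh)$.

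The transform $\hat\phi$ decreases faster than any power, and $\sigma_k^{-1}\le k^{1+\varepsilon/2}/\eta_1$. Truncating the Fourier series and adding a constant therefore gives trigonometric polynomials $\phi_k^+$ with
$$\phi_k\le\phi_k^+\le\phi_k+\frac{\eta}{10k^2},\qquad\deg\phi_k^+\le B_0k^{\varepsilon/2}/\sigma_k, \tag{5}$$
where $B_0$ does not depend on $k$ or $K$. For $k>K-3m$ the degree is $o(K)$. Put
$$B_1=\frac{2B_0}{\eta_1}+\frac1\mu,\qquad B=B_1+1+B_1\sup_{\lambda\le\mu}\sum_kk^{1+\varepsilon}p_k(\lambda).$$

By Lemma 1 it suffices to prove (4) on each compact interval $J\subset(0,\mu)\setminus E_B$. Fix $\lambda_0\in J$ and write $P_k=p_k(\lambda_0)$. Constants $C$ below may depend on $J$ and on the choices above, but not on $K$ or $\lambda_0$. All assertions are for sufficiently large $K$.

Let $\lambda=\lambda_0+\tau\zeta$, where $\zeta$ is standard normal conditioned on $|\zeta|\le K$. We denote the range of $\lambda$ by $\Lambda$ and expectation by $\mathbb E$. Finally put
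$$a_{K+m}=\lceil w(K+m)/\lambda_0\rceil,\qquad A=a_{K+m}P_K/P_{K+m}.$$
Then $A\ge(K/\lambda_0)^m$ and $A=K^{(1+o(1))m}$. The inequality $P_{i+s}/P_i\le\lambda_0^s/s!$ gives
$$P_{i+2m}<P_i/A,\qquad P_j\le P_i/A^2\quad(j\ge i+3m). \tag{6}$$
For $c\in\mathcal C_B$ with $i=i(c)\le K$, termwise estimation on the complex disc $|\lambda-\lambda_0|\le2K\tau$ gives
$$|Q_c'|+|Q_c''|\le CK^4P_i. \tag{7}$$

### Resonances

Call $c\in\mathcal C_B$ *resonant* if $i=i(c)<K-3m$ and $|Q_c(\lambda_0)|\le P_i/A$.

**Lemma 2.** (a) A resonant $c$ satisfies $|c_i|\le CK^\varepsilon$ and
$$C^{-1}P_i\le|Q_c'(\lambda_0)|\le CK^\varepsilon P_i,\qquad\lambda_0Q_c'(\lambda_0)=-c_iP_i\bigl(1+O((i+1)^{\varepsilon-1})\bigr).$$
(b) The resonant sequences fall into at most $K^{3\varepsilon m}$ classes. Within each class $i$ is constant and $Q_c'(\lambda_0)$ varies by at most $K^3P_i/A$.

**Proof.** Let $l$ be the first index after $i$ with $P_l<P_i/A$. By (6), $l\le i+2m$. For $i\le k<l$,
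$$\Bigl|c_kP_k+\sum_{s<k}c_sP_s\Bigr|\le P_i/A+\sum_{s>k}|c_s|P_s\le CK^\varepsilon P_k.$$
This bounds $c_i$. It also leaves at most $CK^\varepsilon$ values for each $c_k$ once the earlier terms are given. Classify the sequences by $(i,c_i,\dots,c_{l-1})$. The later terms affect $Q_c'(\lambda_0)$ by $O(K^{2+\varepsilon}P_l)$, which proves (b).

The asymptotic formula and the upper bound in (a) follow from (3), as does the lower bound for large $i$. For bounded $i$, compactness and $J\cap E_B=\emptyset$ give $|Q_c|+|Q_c'|\ge C^{-1}$ on $J$, whereas $|Q_c(\lambda_0)|\le1/A$. Q.E.D.

Fix $\omega\ge0$ with integral one, positive on $[-1,1]$, such that
$$\operatorname{supp}\hat\omega\subset[-\tfrac14,\tfrac14],\qquad\omega(x)\le Ce^{-\sqrt{|x|}/C}.$$
The normalized square of the Fourier transform of $\exp(-1/(1-64t^2))\mathbf 1_{|t|<1/8}$ has these properties. Define
$$\langle u\rangle_{j,a}=\sum_{n\in\mathbb Z}P_j\,\omega(P_jn-a)\,u(n).$$
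Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. Poisson summation gives $\langle1\rangle_{j,a}=1$. It also gives $\langle\mathbf e(n\theta)\rangle_{j,a}=0$ whenever $\|\theta\|>P_j/4$.

Let $j_0\le j\le K$. Call a nonzero vector $h\in\mathbb Z^j$ with $|h_k|\le B_1k^{1+\varepsilon}$ *$j$-active* if
$$\Bigl|h_*+\sum_{k=1}^jh_kp_k(\lambda)\Bigr|\le P_j/4$$
for some integer $h_*$ and some $\lambda\in\Lambda$. Attach to it the sequence $c_k=h_k+h_*$, where $h_0=0$ and $h_k=0$ for $k>j$. Then $c\in\mathcal C_B$, and the expression inside the absolute value is $Q_c(\lambda)$. If $i(c)\ge1$, then $h_*=0$ and $c=h$. Two facts about $i=i(c)$ will be used.

**(A1)** If $i\ge j_0$, then $|h_{i+1}|>(i+1)/(4\mu)$. Otherwise $|Q_c(\lambda)|\ge(\frac34-o(1))P_i>P_j/4$.

**(A2)** If $i<j-3m$, then $c$ is resonant and $P_i\ge A^2P_j$. This follows from (6) and (7).

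**Lemma 3.** Let $|a|,|a'|\le A$. Let $F(x,y)$ be a trigonometric polynomial on $\mathbb T^K\times\mathbb T^j$, bounded by $K^{4K}$, of degree at most $B_1k^{1+\varepsilon}$ in $x_k$ and in $y_k$.

Consider its frequencies $(h,h')\ne(0,0)$ for which $h$ is zero or $K$-active and $h'$ is zero or $j$-active. Suppose that for all of them the attached sequences $c,c'$ have first indices $i<K-3m$ and $i'<j-3m$, and that
$$|\Theta|\ge K^7\Delta,\qquad\text{where}\quad\Theta=\frac{aQ_c'(\lambda_0)}{P_K}+\frac{a'Q_{c'}'(\lambda_0)}{P_j},\quad\Delta=\frac{P_i}{P_K}+\frac{P_{i'}}{P_j}. \tag{8}$$
Terms and conditions belonging to a zero vector are omitted. Then
$$\mathbb E\,\bigl\langle\langle F((np_k)_{k\le K},(bp_k)_{k\le j})\rangle_{j,a'}\bigr\rangle_{K,a}=\int F+O(e^{-K^2/3}),$$
where the inner average is over $b$ and the outer one over $n$.

**Proof.** The other nonzero frequencies contribute nothing, by Poisson summation. Fix a frequency as in the statement. The pairs with $|P_Kn-a|>K^5$ or $|P_jb-a'|>K^5$ have total weight $O(e^{-K^2})$.

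For each remaining pair the character equals $\mathbf e(\Phi(\lambda))$, where $\Phi=nQ_c+bQ_{c'}$. By (7) and Lemma 2(a), on the disc $|\lambda-\lambda_0|\le2K\tau$ we have
$$|\Phi'-\Theta|\le CK^{5+\varepsilon}\Delta+CK^5\tau A\Delta\le|\Theta|/2.$$
By (A2), $|\Theta|\tau\ge A^2\tau\ge K^2$.

In the Gaussian integral for $\mathbb E\,\mathbf e(\Phi)$, move the contour to $\operatorname{Im}\lambda=\tau\operatorname{sign}\Theta$. On the new horizontal segment $|\mathbf e(\Phi)|\le e^{-\pi K^2}$. On the two vertical segments $|\mathbf e(\Phi)|\le1$ and the Gaussian factor is $O(e^{-K^2/2})$. Hence $\mathbb E\,\mathbf e(\Phi)=O(e^{-K^2/2})$.

The number of frequencies and the size of the coefficients are both $e^{O(K\ln K)}$, so the lemma follows. Q.E.D.

The same proof works when $\omega$ is replaced by a normalized multiple of $x^2\omega(x)$.

### Many uncorrelated trials

Starting from $a_{K+m}$, define $a_{k-1}=\lfloor ka_k/\lambda_0\rfloor-\ell_k$ for $k=K+m,\dots,K+1$. Each $\ell_k$ is chosen freely in $\{L,\dots,2L-1\}$. Let $\mathcal A$ be the set of resulting values $a_K$.

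**Lemma 4.** (a) We have $\mathcal A\subset[A/2,A]$. If $a\in\mathcal A$, $|P_Kn-a|\le L/2$ and $\lambda\in\Lambda$, then
$$\sum_{K<k\le K+m}\rho_k=o(1),\qquad n\sum_{k>K+m}p_k=w+o(1).$$
(b) There is $\mathcal A'\subset\mathcal A$ with at least $K^{40\varepsilon m}$ elements such that
$$|aQ_c'(\lambda_0)+a'Q_{c'}'(\lambda_0)|\ge K^7(P_{i(c)}+P_{i(c')})$$
for all distinct $a,a'\in\mathcal A'$ and all resonant $c,c'$.

**Proof.** (a) Put $d_k=ka_k/\lambda_0-a_{k-1}\in[L,2L)$ and $t_k=a_k-nP_k$. Then $t_k=(\lambda_0/k)(d_k+t_{k-1})$. Since $|t_K|\le L/2$, induction gives
$$\lambda_0L/(2k)\le t_k\le3\lambda_0L/k\qquad(K<k\le K+m).$$
Replacing $\lambda_0$ by $\lambda$ changes these $t_k$ by $O(AK^2\tau)=o(1/K)$. So $\rho_k=O(L/K)$, and $mL/K\to0$. The formula for the tail follows from $np_{K+m}=a_{K+m}+o(1)$. Applying the same recursion to the real number $n=a/P_K$ gives $a=A(1-t_{K+m}/a_{K+m})\in[A/2,A]$.

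(b) Since $a_k=\lceil\lambda_0a_{k-1}/k\rceil$, different choices give different values $a_K$. Thus $|\mathcal A|=L^m$.

Suppose that the inequality fails for $a,a',c,c'$. By Lemma 2(a), the numbers $|Q_c'(\lambda_0)|$ and $|Q_{c'}'(\lambda_0)|$ are comparable, and so $P_{i(c)}\le CK^\varepsilon P_{i(c')}$. By Lemma 2(b), the value $a$ and the classes of $c,c'$ then confine $a'$ to an interval of length $2K^8$. Each $a$ therefore conflicts with at most $K^{7\varepsilon m}$ others, and greedy selection gives $\mathcal A'$. Q.E.D.

Put $G(n)=\prod_{k=1}^Kg_k(-np_k)$. Given $a\in\mathcal A'$ and $\lambda\in\Lambda$, call $n$ *regular* if

- **(R1)** $|P_Kn-a|\le L/2$;
- **(R2)** $\sum_{k=1}^K\rho_k\le(1+8\eta)\mu$;
- **(R3)** $\prod_{j<k\le K}g_k(-np_k)\le e^mP_j/P_K$ for all $0\le j<K$.

Let $Y_a=\langle G\,\mathbf 1_{\rm regular}\rangle_{K,a}$.

**Lemma 5.** For distinct $a,a'\in\mathcal A'$ we have $\mathbb EY_a\ge\eta$ and $\mathbb EY_aY_{a'}\le2$.

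**Proof.** Consider a product $\prod\phi_k^+(-x_k)$, where $\phi$ may vary with $k$ and a factor may be omitted. Its degree in $x_k$ is $o(K)$ for $k>K-3m$. By (A1), every active frequency has $i<K-3m$. Condition (8) follows from Lemma 2(a), so Lemma 3 applies. Combining it with (5) and
$$\prod_k\phi_k^+-\sum_k\frac{\eta}{10k^2}\prod_{l\ne k}\phi_l^+\le\prod_k\phi_k\le\prod_k\phi_k^+,$$
we obtain
$$1-\eta\le\mathbb E\Bigl\langle\prod_k\phi_k(-np_k)\Bigr\rangle_{K,a}\le1+\eta. \tag{9}$$
In particular $\mathbb E\langle G\rangle_{K,a}\ge1-\eta$. We bound the part of this weight on which each condition fails.

For (R1), the version of (9) with $x^2\omega(x)$ gives the bound $O(L^{-2})$.

For (R2), note that $\{x\}g_k(x)=\sigma_k\phi_k(x)$ with $\phi=xg$. Markov's inequality gives the bound
$$\frac{(1+\eta)(1+2\eta)}{1+8\eta}\le1-3\eta.$$

For (R3), note that $g_k^{1+\gamma}=(R/\sigma_k)^\gamma\phi_k$ with $\phi=R^{-\gamma}g^{1+\gamma}$. Also
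$$\prod_{j<k\le K}\frac R{\sigma_k}\le\Bigl(\frac K{e\mu}\Bigr)^{K-j}\le\prod_{j<k\le K}\frac k{\lambda_0}=\frac{P_j}{P_K}.$$
This is the step that determines the constant in Theorem 1. Markov's inequality with exponent $\gamma$, summed over $j$, gives the bound $2Ke^{-\gamma m}$.

Thus $\mathbb EY_a\ge2\eta-o(1)$.

For the second assertion, apply Lemma 3 with $j=K$ to $\prod g_k^+(-x_k)g_k^+(-y_k)$. If both $h$ and $h'$ are nonzero, condition (8) is Lemma 4(b). If only one is nonzero, it follows from Lemma 2(a). The constant term is at most $(1+\eta)^2$. Q.E.D.

### The second moment of one trial

**Lemma 6.** For $a\in\mathcal A'$ we have $\mathbb EY_a^2\le K^{5\varepsilon m}$.

**Proof.** Two regular integers differ by some $b$ with $|b|\le L/P_K$. Hence
$$Y_a^2\le C\Bigl\langle G(n)\sum_{|b|\le L/P_K}P_KG(n+b)\mathbf 1_{n+b\ \rm regular}\Bigr\rangle_{K,a}.$$
By (R3) and $g_k\le K^2$, the terms with $|b|P_{j_0}<K^{10}$ contribute at most $3K^{10}e^mK^{2j_0}\le e^{2m}$ to the inner sum.

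For any other $b$, let $j$ be the largest index with $|b|P_j\ge K^{10}$. Let $a'$ be an integer nearest to $bP_j$. Then
$$j_0\le j<K,\qquad K^{10}\le|a'|\le K^{12},\qquad|a'|/P_j\le2L/P_K. \tag{10}$$
By (R3), the term with index $b$ is at most
$$Ce^mP_j\,\omega(P_jb-a')\prod_{k\le j}g_k(-(n+b)p_k).$$
There are at most $K^{14}$ pairs $(j,a')$. It therefore suffices to prove, for each pair satisfying (10), that
$$\mathbb E\Bigl\langle\Bigl\langle G(n)\prod_{k\le j}g_k(-(n+b)p_k)\Bigr\rangle_{j,a'}\Bigr\rangle_{K,a}\le K^{4.5\varepsilon m}. \tag{11}$$

*Collisions are rare.* Call $i'\in[j_0,j]$ a *collision* if there are $i\in[i'+m/2,K]$ and positive integers $u,u'\le K^{2\varepsilon}$ with
$$\Bigl|\ln\frac{a\,uP_i/P_K}{|a'|\,u'P_{i'}/P_j}\Bigr|\le K^{-0.9}.$$
We claim that there are $o(m)$ collisions.

Fix $u,u'$. The condition says that $\sum_{i'<k\le i}\ln(k/\lambda_0)$ lies in a fixed interval of length $2K^{-0.9}$. Every summand exceeds one, and the summands increase with $k$. So $i'$ determines $i$. Moreover, as $i'$ increases through the solutions, $i$ increases and $s=i-i'$ does not increase.

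Let $(i',i)$ and $(i'+d',i+d)$ be consecutive solutions, so that $1\le d\le d'$. There are at most $K^{0.9}$ steps with $d'>K^{0.1}$. For any other step, subtracting the two sums gives
$$d\ln(i/\lambda_0)-d'\ln(i'/\lambda_0)=O(K^{-0.9}+K^{0.2}/j_0).$$
Therefore
$$q:=\frac{\ln(1+s/i')}{\ln(i'/\lambda_0)}=\frac{d'}d-1+O(K^{-0.78}).$$
For any two solutions with $i_1'<i_2'$ we have $s_1\ge s_2\ge m/2$, whence
$$q_1-q_2\ge\frac{\ln(1+s_2/i_1')-\ln(1+s_2/i_2')}{\ln(K/\lambda_0)}\ge\frac{m(i_2'-i_1')}{2K^2\ln(K/\lambda_0)}\ge K^{-1.02}(i_2'-i_1').$$
Each of the at most $K^{0.2}$ pairs $(d,d')$ thus occurs $O(K^{0.24})$ times. Summing over $u,u'$ gives $O(K^{0.9+4\varepsilon})=o(m)$ collisions, as claimed.

*Removing the collisions.* For $k\le j$ choose a majorant $\tilde g_k\ge g_k$ as follows.

1. If $k\le j_0$, take the constant $K^2$.
2. If $k>j_0$, and either $k>j-3m$ or $k-1$ is a collision, take a trigonometric polynomial of degree at most $k/(8\mu)$ and mean at most $K^\varepsilon$.
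3. Otherwise take $g_k^+$.

The polynomial in case 2 exists. Indeed, $g_k\le C/\sigma_k$, and its support is covered by $O(1+k\sigma_k)$ intervals of length comparable to $1/k$. Majorize each interval by a multiple of a translated Fejér kernel of the required degree. The resulting mean is $O(1+1/(k\sigma_k))=O(K^{\varepsilon/2})$.

Put
$$F(x,y)=\prod_{k\le K}g_k^+(-x_k)\prod_{k\le j}\tilde g_k(-x_k-y_k).$$
Case 2 occurs at most $4m$ times, so $\int F\le2K^{2j_0}K^{4\varepsilon m}$. To obtain (11), it remains to check the hypotheses of Lemma 3. The bounds on the size and degrees of $F$ hold by construction.

For $k>K-3m$ the degree in $x_k$ is at most $k/(4\mu)$. By (A1), an active $h$ has $i<K-3m$.

An active $h'$ vanishes for $k\le j_0$. Its integer $h_*$ is therefore zero, and $i'>j_0$. By (A1) and case 2, we have $i'<j-3m$, and $i'$ is not a collision.

If only one of $h,h'$ is nonzero, (8) follows from Lemma 2(a), because $a,|a'|\ge K^{10}$. Suppose that both are nonzero and (8) fails. By Lemma 2(a), the absolute values of the two terms of $\Theta$ then have ratio $1+O(K^{-3})$. Together with (10), this gives $P_{i'}/P_i\ge A/K$. Since $A\ge(K/\lambda_0)^m$, we get $i\ge i'+m/2$.

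The asymptotic formula in Lemma 2(a) now shows that $i'$ is a collision, with $u=|c_i|$ and $u'=|c'_{i'}|$. This contradiction proves (8), and hence (11). Q.E.D.

### Proof of the upper bound

Let $T=|\mathcal A'|\ge K^{40\varepsilon m}$. Lemmas 5 and 6 and the Cauchy–Schwarz inequality give
$$\Pr\Bigl(\sum_{a\in\mathcal A'}Y_a>0\Bigr)\ge\frac{\eta^2T^2}{2T^2+TK^{5\varepsilon m}}\ge\frac{\eta^2}3. \tag{12}$$
On this event a regular $n$ exists, and $n\ge K$. Take $H=\{0,\dots,K+m\}$. By Lemma 4(a) and (R2),
$$n\delta(H)=w+o(1),\qquad\sum_H\rho_k\le\rho_0+(1+8\eta)\mu+o(1)<1+n\delta(H).$$
By (1), $H$ is admissible. No control of $\rho_0$ was needed.

Let $S_K$ be the set of means for which some $n\ge K$ has $n\delta_n\le(1+10\eta)\mu$. We have shown that $\lambda_0+\tau\zeta\in S_K$ with probability at least $\eta^2/3$, for every $\lambda_0\in J$. Integrating over $\lambda_0$ in an interval $J'\subset J$ gives
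$$|S_K\cap J'|\ge\eta^2|J'|/3-2K\tau.$$
The sets $S_K$ decrease, so their intersection occupies at least the proportion $\eta^2/3$ of every such interval. By the Lebesgue density theorem it has full measure in $J$. This proves (4) and Theorem 1. Q.E.D.

### Poisson Generator

The proof above does not supply a practical rule for finding the best table sizes. The following rule loses only an iterated logarithm and works for every mean. Here $D$ is a constant depending on $\lambda$.

1. Choose $K$ and put $a_K=\lceil K(\ln K+D)\rceil$.
2. For $k=K,\dots,1$ put $a_{k-1}=\lfloor ka_k/\lambda\rfloor$.
3. Take $n=\lfloor a_0e^\lambda\rfloor$ and $H=\{0,\dots,K\}$.

**Theorem 2.** Let $\lambda>0$ be arbitrary.

(a) Along a set of integers $n$ of density one, $n\delta_n\ge(\frac12-o(1))\ln n/\ln\ln n$.

(b) For a sufficiently large fixed $D$ and all large $K$, the rule above gives an admissible head with $n\delta(H)\le\lambda\ln\ln n+O_\lambda(1)$.

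(c) If $1/\lambda$ is an integer, then $\liminf n\delta_n=0$.

**Proof.** (a) Let $n$ be uniform on the integers in $(X,2X]$, and let $K$ be the largest integer with $Xp_K\ge K$. Then $K\sim\ln X/\ln\ln X$. By (2), $n\delta_n\ge\min(K,\sum_{k\le K}\rho_k)$.

Fix integers $(h,h')\ne(0,0)$. For large $X$ and $\sqrt K\le k<l\le K$, we have $p_l/2\le|hp_k+h'p_l|\le1/2$. The average of $\mathbf e(n(hp_k+h'p_l))$ is therefore $O(1/K)$. By Weyl's criterion, $(\rho_k,\rho_l)$ is asymptotically uniform on the unit square, uniformly in these $k,l$. Chebyshev's inequality shows that $K^{-1}\sum_{k\le K}\rho_k\to\frac12$ in probability, which proves (a).

(b) Put $\xi=a_0e^\lambda$ and $t_k=a_k-\xi p_k$. Then $t_0=0$ and $t_k=(\lambda/k)(d_k+t_{k-1})$ with $0\le d_k<1$. Hence $0\le t_k\le\lambda/k+O(k^{-2})$, and $\sum_{k\le K}t_k\le\lambda\ln K+C$ with $C$ depending only on $\lambda$.

On the other hand, $\xi\delta(H)=\lambda(\ln K+D)+o(1)$. If $\lambda D>C$, it follows that $\sum a_k\le\xi$, and hence $\sum a_k\le n$. Since $\lceil np_k\rceil\le a_k$, the head is admissible. Finally, $K\le\ln n$ for large $K$.

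(c) The numbers $a_k=K!\lambda^{k-K}/k!$, for $0\le k\le K$, are integers. Take $n=\sum a_k$ and $H=\{0,\dots,K\}$. Then $np_k=a_k(1-\delta(H))\le a_k$, so $H$ is admissible. Also $n\delta(H)=O(1/K)$. Q.E.D.

For example, let $\lambda=1$. With $n=65$, the values $0,\dots,4$ need $24+24+12+4+1=65$ units, so $\delta_{65}<0.0037$. With $n=256$ they need $95+95+48+16+4=258$ units, so $\delta_{256}\ge p_4>0.015$. A table about four times larger has a tail more than four times larger.

## CONCLUDING REMARKS

1. By Theorem 2(c), "almost every" cannot be removed from Theorem 1. We have not determined the lower limit for every individual mean.
2. Theorem 1 is asymptotic, and the table sizes in its proof are very large. We make no claim about running times, for which a power of two retains the advantage noted in [1].
3. The geometric law $p_k=(1-q)q^k$ behaves differently. Suppose that $n\delta_n\le D$ infinitely often, and let $K$ be the last index with $np_K>D$. Along a subsequence $np_K\to\xi\in[D,D/q]$, and (2) gives $\sum_{j\ge0}\|\xi q^{-j}\|\le D$. Pisot's theorem [10] states that if $\theta>1$, $\xi\ne0$ and $\sum\|\xi\theta^j\|^2<\infty$, then $\theta$ is a Pisot number (integers included). Hence $n\delta_n\to\infty$ unless $1/q$ is a Pisot number. Tails of order $1/n$ are thus available for almost every Poisson law, but for at most countably many geometric laws.
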